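# Dimension-dependent complexity of the proximal gradient method for convex multiobjective interval valued optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayswal and Sunidhi showed that their proximal gradient method for multiobjective interval valued problems reaches a direction of norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations, and proposed improving this bound under convexity. We show that the possible improvement depends on the number $n$ of variables. We assume convex endpoint functions, a bounded level set, $1$-Lipschitz endpoint gradients for the smooth parts, and an Armijo parameter at most $1/2$. For a fixed number of objectives, $O(\epsilon^{-(2-2^{1-n})})$ iterations then suffice, up to logarithmic factors. For $n\ge4$, we construct problems that need $\Omega(\epsilon^{-(2-2^{2-\lfloor n/2\rfloor})})$ iterations. Hence the worst-case exponent is $2-2^{-\Theta(n)}$, whereas $O(\epsilon^{-1})$ iterations suffice for real valued objectives in every dimension. The exponent equals $1$ for $n\le2$, and equals $3/2$ for one smooth interval objective of three variables.

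**Keywords:** Multiobjective interval valued optimization; Proximal gradient method; Iteration complexity; Lower bounds.

**MSC classification:** 65K05, 90C25, 90C29, 90C60

## 1. Introduction

Descent methods for multiobjective optimization compute a direction that improves all objectives at once. Fliege and Svaiter [2] introduced the steepest descent method, and Tanabe et al. [3] treated composite objectives. For these methods, convexity improves the rate $O(1/\sqrt k)$ to $O(1/k)$ for suitable merit functions, independently of the dimension [4, 5].

For interval valued objectives, Mondal and Ghosh [6] based a steepest descent method on the generalized Hukuhara ($gH$) gradient. Newton and conjugate gradient methods followed [7, 8]. Jayswal and Sunidhi [1] developed the proximal gradient method and proved that its directions satisfy $\min_{j<k}\|d^j\|=O(1/\sqrt k)$. They left improved rates under convexity for future research. We know of no better bound for their method on convex interval problems.

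Without convexity, the exponent $2$ in $O(\epsilon^{-2})$ is optimal even for one real objective. Carmon et al. [9] proved this in growing dimension, and it has recently been proved in sufficiently large fixed dimension [10, 11]. Those constructions are nonconvex and do not address the question of [1].

In this article we bound how much convexity can help, under assumptions (A1)–(A3) of Section 2. The main contributions are as follows.

- We prove the upper exponent $2-2^{1-n}$ for any fixed number of composite objectives. It improves to $2-2^{2-n}$ for one smooth objective with $n\ge2$, and to $1$ whenever $n\le2$.
- We prove the lower exponent $3/2$ for one smooth objective in $\mathbb R^3$. The worst-case rate in that class is therefore $k^{-2/3}$, up to logarithmic factors.
- We prove the lower exponent $2-2^{-q}$ in dimension $2q+4$. Thus, for each $\eta>0$, the rate $O(k^{-1/2-\eta})$ fails as a worst-case bound in some fixed dimension.

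These results concern the method of [1], rather than all first-order methods, and the hard problems depend on $\epsilon$. We use the smooth convex interpolation of Taylor et al. [12]. The closest precedent we know for our axis-parallel paths is the nonconvergent block coordinate descent example of Bolte and Pauwels [13].

Section 2 states the problem and Section 3 recalls the method. Section 4 proves the upper bounds, Section 5 constructs the hard problems, and Section 6 concludes.

## 2. Preliminaries

### Notations and basic concepts

The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on the dimension $n$ and the number $m$ of objectives.

If $\zeta:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, then [14, Theorem 2.1.5]
$$
\frac1{2L}\|\nabla\zeta(y)-\nabla\zeta(x)\|^2\le \zeta(y)-\zeta(x)-\langle\nabla\zeta(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{2.1}
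$$
We also use the following alternative [15, Theorem 21.1]. If finitely many convex functions are finite on a convex set and are nowhere simultaneously negative on it, then some convex combination of them is nonnegative on that set.

### Multiobjective interval valued composite optimization problem

Intervals are added ($\oplus$) and compared ($\preceq$) endpoint by endpoint. We consider
$$
\min_{x\in\mathbb R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_i=f_i\oplus g_i,\quad f_i=[\underline f_i,\overline f_i],\quad g_i=[\underline g_i,\overline g_i],
$$
with a starting point $x^0\in\operatorname{dom}F$. The assumptions are:

- **(A1)** The endpoints of $f_i$ are convex with $1$-Lipschitz gradients. The endpoints of $g_i$ are proper, convex and lower semicontinuous, and have the same domain.
- **(A2)** The set $\Omega=\{x:F_i(x)\preceq F_i(x^0)\text{ for all }i\}$ has diameter at most $1$. The endpoint gradients of every $f_i$ have norm at most $1$ on $\Omega$.
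- **(A3)** The Armijo parameter satisfies $0<\sigma\le1/2$.

Assumption (A2) is a normalization of a bounded level set. Replacing $F(x)$ by $s^{-2}F(sx)$ and $x^0$ by $x^0/s$ preserves (A1), and divides the iterates, directions, gradients and diameter by $s$. We call the problem *single and smooth* if $m=1$ and $g_1=0$.

**Remark 2.1.** Read literally, the definition of $gH$-differentiability in [1] requires an additive interval valued differential $\mathcal Q$. Then $\mathcal Q(d)\oplus\mathcal Q(-d)=[0,0]$, which forces $f_i$ to have constant width and excludes the worked example of [1]. We use differentiable endpoints, the setting in which the method is run there. The $j$th component of the $gH$-gradient is then the interval with endpoints $\partial_j\underline f_i$ and $\partial_j\overline f_i$.

## 3. Proximal gradient method

Let $a$ range over the $2m$ pairs consisting of an objective $i$ and an endpoint $g_a$ of $g_i$. Put $\mu_a=(\underline f_i+\overline f_i)/2$ and $r_a=(\overline f_i-\underline f_i)/2$, and define
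$$
\psi_a(x;d)=\langle\nabla\mu_a(x),d\rangle+\sum_j|\partial_jr_a(x)|\,|d_j|+g_a(x+d)-g_a(x).
$$
The model $\overline h_i$ of [1] is the larger of the two functions $\psi_a$ belonging to objective $i$.

**Algorithm 1** ([1], without its stopping test). Fix $\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $d^k=\arg\min_d\{\max_a\psi_a(x^k;d)+\frac12\|d\|^2\}$.
2. Take the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ such that each endpoint $u$ of each $F_i$ satisfies $u(x^k+t_kd^k)\le u(x^k)+\sigma t_k\overline h_i(x^k;d^k)$.
3. Set $x^{k+1}=x^k+t_kd^k$.

We measure its complexity by
$$
T(\epsilon)=\min\{k:\|d^k\|\le\epsilon\},\qquad N(\epsilon)=\#\{k:\|d^k\|>\epsilon\}.
$$
Clearly $T(\epsilon)\le N(\epsilon)$. We bound $N$ from above and $T$ from below.

**Lemma 3.1.** *Under (A1) and (A3), $\psi_a(x^k;d^k)\le-\|d^k\|^2$ for all $a$ and $k$. Moreover, $t_k=1$ and $x^k\in\Omega$.*

*Proof.* The subproblem objective is $1$-strongly convex and vanishes at $0$. Comparing its values at $0$ and $d^k$ gives the first claim, as in [1, Lemma 4.1]. By (2.1), the increment of an endpoint of $F_i$ in a unit step is at most
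$$
\overline h_i+\tfrac12\|d^k\|^2\le\tfrac12\overline h_i\le\sigma\overline h_i\le0.\qquad∎
$$

**Lemma 3.2.** *Under (A1) and (A3), for each $p\ge1$ there is a probability vector $\lambda$ such that*
$$
\sum_a\lambda_a\psi_a(x^p;z)\ge-3\|d^{p-1}\|\,\|z\|\qquad\text{whenever }x^p+z\in\operatorname{dom}F.
$$
*In particular, $\|d^p\|\le3\|d^{p-1}\|$.*

*Proof.* Write $x=x^{p-1}$ and $d=d^{p-1}$, and let $\beta$ be the optimal value of the subproblem at $x$. Apply the alternative to the functions $\psi_a(x;\cdot)+\frac12\|\cdot\|^2-\beta$ on $\operatorname{dom}F-x$. Each is nonpositive at $d$, so $d$ minimizes some convex combination of them on that set. First-order optimality gives
$$
\sum_a\lambda_a[\psi_a(x;d+z)-\psi_a(x;d)]\ge-\langle d,z\rangle.
$$
We have $|d_j+z_j|-|d_j|\le|z_j|$, and $\nabla\mu_a,\nabla r_a$ are $1$-Lipschitz. Hence each bracket is at most $\psi_a(x^p;z)+2\|d\|\|z\|$, which proves the inequality. For the last claim, take $z=d^p$ and use Lemma 3.1. ∎

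**Lemma 3.3.** *For a single and smooth problem, $-d^k_j$ is the point nearest to $0$ in the interval with endpoints $\partial_j\underline f(x^k)$ and $\partial_j\overline f(x^k)$.*

*Proof.* The subproblem separates into the scalar problems of minimizing $\max\{\partial_j\underline f\,d_j,\ \partial_j\overline f\,d_j\}+\frac12d_j^2$, which have the stated solutions. ∎

**Remark 3.1.** Our upper bounds concern $\|d^k\|$, the quantity estimated in [1, Theorem 4.4]. With nonconstant widths, a small direction does not certify approximate Pareto optimality. For instance, at $(2.7,2.7)$ the worked example of [1] has values approximately $[2.81,6.35]$ and $[1.44,4.99]$. These dominate the terminal values $[3.12,6.46]$ and $[1.73,7.26]$ in its Table 2.

## 4. Convergence analysis

Throughout this section, (A1)–(A3) hold and $0<\epsilon\le1$. We call $p\ge1$ *marked* if $\epsilon<\|d^{p-1}\|\le2\epsilon$.

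The interval widths act as a friction on each coordinate. We show that coordinates with small friction can travel far only if coordinates with large friction also move. The first lemma supplies an energy $E$ and friction weights $w_j(k)$, which depend on $p$.

**Lemma 4.1.** *For each marked $p$, there are a function $E$ and numbers $w_j(k)$, $\rho_j\in[0,1]$ and $S_k\ge0$, with $S_{p-1}\le2\epsilon$, such that for all $k,l,j$,*
$$
E(x^{k+1})-E(x^k)\le\tfrac12\|d^k\|^2-\sum_jw_j(k)|d_j^k|, \tag{4.1}
$$
$$
E(x^l)-E(x^p)\ge\tfrac12S_l^2-6\epsilon-\sum_j\rho_j|x_j^l-x_j^p|, \tag{4.2}
$$
$$
w_j(k)\ge\max\{|d_j^k|,\ \rho_j-S_k\}. \tag{4.3}
$$
*For a single and smooth problem with $n\ge2$, they can be chosen so that also*
$$
E(x^p)-E(x^l)\lesssim\rho^{(2)}+\epsilon, \tag{4.4}
$$
*where $\rho^{(2)}$ is the second largest of the $\rho_j$.*

*Proof. General case.* Take $\lambda$ from Lemma 3.2 and set
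$$
E=\sum_a\lambda_a(\mu_a+g_a),\qquad w_j(k)=|d_j^k|+\sum_a\lambda_a|\partial_jr_a(x^k)|,
$$
$$
\rho_j=\sum_a\lambda_a|\partial_jr_a(x^p)|,\qquad S_k^2=\sum_a\lambda_a\|\nabla r_a(x^k)-\nabla r_a(x^p)\|^2.
$$
Lemma 3.1 and (2.1) give (4.1). Averaging (2.1) over the two endpoints gives
$$
\mu_a(x^l)-\mu_a(x^p)-\langle\nabla\mu_a(x^p),x^l-x^p\rangle\ge\tfrac12\|\nabla r_a(x^l)-\nabla r_a(x^p)\|^2.
$$
Together with Lemma 3.2 for $z=x^l-x^p$, this proves (4.2). Jensen's inequality gives (4.3), and Lipschitz continuity gives $S_{p-1}\le2\epsilon$.

*Single and smooth case.* Write $u_1=\underline f$ and $u_2=\overline f$. For any probability vector $(\lambda_1,\lambda_2)$, set
$$
E=\sum_a\lambda_au_a,\qquad w_j(k)=\sum_a\lambda_a|\partial_ju_a(x^k)|,\qquad \rho_j=w_j(p),
$$
and define $S_k$ as above with $u_a$ in place of $r_a$. Lemma 3.3 gives $w_j(k)\ge|d^k_j|$ and $\langle\nabla E(x^k),d^k\rangle=-\sum_jw_j(k)|d_j^k|$. Hence (4.1)–(4.3) follow from (2.1) and Jensen's inequality.

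It remains to choose $\lambda$. Put $\xi^a=\nabla u_a(x^{p-1})+d^{p-1}$. Then $\xi^1_j\xi^2_j\le0$ and $\|\xi^a-\nabla u_a(x^p)\|\le4\epsilon$. Choose $\lambda$ so that
$$
\lambda_1\|\xi^1\|_\infty=\lambda_2\|\xi^2\|_\infty=:M,
$$
and put $v=\sum_a\lambda_a\xi^a$ and $\rho'_j=\sum_a\lambda_a|\xi^a_j|$. We have $|v_j|\le\min\{M,\rho'_j\}$.

If the two maximum norms are attained at different coordinates, two of the $\rho'_j$ are at least $M$. If they are attained at the same coordinate $j$, then $v_j=0$ and $\rho'_j$ is largest. In both cases $\|v\|_\infty$ is at most the second largest $\rho'_j$. Thus $\|\nabla E(x^p)\|_\infty\le\rho^{(2)}+8\epsilon$, and convexity gives (4.4). ∎

**Lemma 4.2.** *Let $p$ be marked, $l\ge p$ and $H\subsetneq\{1,\dots,n\}$. Put $\tau=\sum_{k=p}^{l-1}\sum_{j\in H}|d_j^k|$. Then*
$$
S_l^2+\sum_{k=p}^{l-1}\sum_{j\notin H}w_j(k)|d_j^k|\lesssim\epsilon+\max_{j\notin H}\rho_j+\tau^2.
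$$

*Proof.* Let $S=\max_{p\le k\le l}S_k$, take $l'\in[p,l]$, and sum (4.1) over $p\le k<l'$. For $j\notin H$, use $(d_j^k)^2\le w_j(k)|d_j^k|$. For $j\in H$, use $w_j(k)\ge\rho_j-S$. This gives
$$
E(x^{l'})-E(x^p)\le\tfrac12\tau^2+S\tau-\tfrac12\sum_k\sum_{j\notin H}w_j(k)|d_j^k|-\sum_{j\in H}\rho_j|x_j^{l'}-x_j^p|.
$$
The last sum cancels on comparison with (4.2), leaving
$$
S_{l'}^2+\sum_{k=p}^{l'-1}\sum_{j\notin H}w_j(k)|d_j^k|\le\tau^2+2S\tau+12\epsilon+2n\max_{j\notin H}\rho_j.
$$
Choose $l'$ with $S_{l'}=S$ and use $2S\tau\le S^2/2+2\tau^2$ to bound $S^2$. Then take $l'=l$. ∎

**Theorem 4.1.** *Under (A1)–(A3),*
$$
N(\epsilon)\lesssim\epsilon^{-(2-2^{1-n})}\big(\log_2(4/\epsilon)\big)^{2m+n}.
$$
*For single and smooth problems with $n\ge2$, the term $2^{1-n}$ can be replaced by $2^{2-n}$.*

*Proof.* Since $\|d^k\|\le1$, it suffices to bound the number of marked indices and then sum over the tolerances $\epsilon,2\epsilon,4\epsilon,\dots$. We use the first construction of Lemma 4.1 for the first assertion and the second construction for the second.

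*Step 1: classes.* Group the marked indices according to the intervals $[2^s\epsilon,2^{s+1}\epsilon)$ containing the numbers $\lambda_a+\epsilon$ and $\rho_j+\epsilon$. There are at most $(\log_2(4/\epsilon))^{2m+n}$ classes.

Let $\mathcal T$ be a nonempty finite subset of one class. After renumbering coordinates, there are numbers $2\ge\alpha_1\ge\dots\ge\alpha_n\ge\epsilon$ such that $\alpha_j\le\rho_j+\epsilon\le2\alpha_j$ for all $p\in\mathcal T$.

We indicate dependence on $p$ by a superscript, and put $\bar w_j(k)=\min_{p\in\mathcal T}w^p_j(k)$. For $p,p'\in\mathcal T$, we have $\lambda_a^p\le2\lambda_a^{p'}+\epsilon$. Hence $w^p_j(k)\le2w_j^{p'}(k)+2m\epsilon$ by (A2). By (4.3),
$$
\bar w_j(k)\ge\max\big\{|d_j^k|,\ \tfrac12(\alpha_j-S_k^p)-(m+1)\epsilon\big\}\qquad(p\in\mathcal T). \tag{4.5}
$$

A *block* is a finite integer interval $[p,l]$ with $p\in\mathcal T$. Its *$i$-cost* is
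$$
\alpha_i+\sum_{k=p}^{l-1}\sum_j\min\{\bar w_j(k),\alpha_i\}\,|d_j^k|.
$$
Let $D_i$ be the least total $i$-cost of disjoint blocks covering $\mathcal T$. Using one block and Lemma 4.2 with $H=\emptyset$ gives $D_1\lesssim\alpha_1$. In the single and smooth case, (4.1), (4.3) and (4.4) give $D_2\lesssim\alpha_2$.

*Step 2: recursion.* We claim that, for $i<n$,
$$
D_{i+1}\lesssim D_i\min\{1,\sqrt{\alpha_{i+1}}/\alpha_i\}. \tag{4.6}
$$
Put $t=\sqrt{\alpha_{i+1}}$. Since $D_{i+1}\le D_i$, we may assume $\alpha_i\ge C_0t$ for a sufficiently large constant $C_0$.

Take a block $[p_0,l_0]$ of $i$-cost $B$ and start with $p=p_0$. Form the sub-block $[p,l]$, where $l\le l_0$ is maximal subject to
$$
\sum_{k=p}^{l-1}\sum_{j\le i}|d_j^k|\le t.
$$
Repeat from the first element of $\mathcal T$ in $(l,l_0]$, as long as there is one.

Apply Lemma 4.2 with $H=\{1,\dots,i\}$. It shows that each sub-block has $(i+1)$-cost $\lesssim t^2$, and that $S_k^p\lesssim t$ for $p\le k\le l$. Also $\epsilon\le t^2\le2t$. For large $C_0$, (4.5) therefore gives
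$$
\bar w_j(k)\ge\alpha_i/4\qquad(j\le i,\ p\le k\le l).
$$
If $l<l_0$, maximality implies that the steps $p,\dots,l$ contribute at least $\alpha_it/4$ to $B$. These sets of steps are disjoint for different sub-blocks. Since $B\ge\alpha_i$, the number of sub-blocks is $\lesssim B/(\alpha_it)$. Their total $(i+1)$-cost is $\lesssim Bt/\alpha_i$, which proves (4.6).

If $D_i\lesssim\alpha_i^\theta$ with $0<\theta\le1$, then (4.6) and $\min\{1,s\}\le s^\theta$ give $D_{i+1}\lesssim\alpha_{i+1}^{\theta/2}$. Thus $D_n\lesssim\alpha_n^\theta$, with $\theta=2^{1-n}$ in general and $\theta=2^{2-n}$ in the single and smooth case.

*Step 3: counting.* Take a cover attaining $D_n$. If $p\in\mathcal T$ starts a block, charge it to the term $\alpha_n\ge\alpha_n\epsilon$ of that block.

Otherwise, step $p-1$ occurs in the cost of its block. Some $j$ has $|d_j^{p-1}|\ge\epsilon/\sqrt n$. By (4.5) and $S^p_{p-1}\le2\epsilon$, this coordinate has $\bar w_j(p-1)\gtrsim\alpha_n$. The step therefore costs $\gtrsim\alpha_n\epsilon$. Consequently,
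$$
|\mathcal T|\lesssim\frac{D_n}{\alpha_n\epsilon}\lesssim\frac{\alpha_n^{\theta-1}}{\epsilon}\le\epsilon^{\theta-2}.\qquad∎
$$

**Remark 4.1.** Suppose every $f_i$ has constant width, as in the real valued case. The first construction of Lemma 4.1 then has $\rho_j=0$, and (4.1)–(4.2) give $\sum_{k\ge p}\|d^k\|^2\le12\epsilon$ for marked $p$. Hence $N(\epsilon)=O(1/\epsilon)$ with an absolute constant.

The next theorem shows that this bound nearly survives for arbitrary widths in the plane.

**Theorem 4.2.** *Under (A1)–(A3), if $n\le2$, then $N(\epsilon)\lesssim\epsilon^{-1}\log(2/\epsilon)$.*

*Proof.* Fix $K$ and put $z^k=x^K-x^k$. For $s=\pm1$, define
$$
u_{a,s}=\mu_a+sr_a+g_a,\qquad R_{a,s}(k)=u_{a,s}(x^k)-u_{a,s}(x^K),
$$
$$
P^k_{a,s}(z)=2\sum_j(-s\,\partial_jr_a(x^k)z_j)_+.
$$
The identity $|t|=st+2(-st)_+$, inequality (2.1) and Lemma 3.1 give
$$
R_{a,s}(k)-R_{a,s}(k+1)\ge\tfrac12\|d^k\|^2+P^k_{a,s}(d^k), \tag{4.7}
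$$
$$
\psi_a(x^k;z^k)\le P^k_{a,s}(z^k)-R_{a,s}(k). \tag{4.8}
$$

Let $K'\le K$ be the first index at which some $R_{a,s}$ is at most $\epsilon$. By (4.7), at most $2/\epsilon$ steps in $[K',K)$ have norm above $\epsilon$. The potential
$$
\Phi(k)=\sum_{a,s}\log\big(\epsilon+\min\{R_{a,s}(k),6\}\big),\qquad 0\le k\le K,
$$
is nonincreasing, with total decrease $\lesssim\log(2/\epsilon)$.

For $1\le k<K'$, Lemma 3.2 and (4.8) provide an index $a$ such that, for both signs $s$,
$$
\epsilon<R_{a,s}(k)\le3\|d^{k-1}\|+P^k_{a,s}(z^k)\le5.
$$
Suppose first that $R_{a,s}(k)\le6\|d^{k-1}\|$ for one sign. Then (4.7) and Lemma 3.2 give
$$
\Phi(k-1)-\Phi(k)\ge\log(1+\|d^{k-1}\|/24)\gtrsim\|d^k\|.
$$
Otherwise $P^k_{a,s}(z^k)\ge R_{a,s}(k)/2>0$ for both signs. Then $n=2$, and the two numbers $\partial_jr_a(x^k)z_j^k$ have opposite signs. Each $j$ therefore has a sign $s$ with
$$
-2s\,\partial_jr_a(x^k)z^k_j\ge R_{a,s}(k)/2.
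$$
If $d_j^kz_j^k>0$, then $|z^k_j|\le1$ and (4.7) yield $\Phi(k)-\Phi(k+1)\ge|d_j^k|/4$.

Thus, for $1\le k<K'$, the coordinate moves with $d_j^kz_j^k>0$ have total length $\lesssim\log(2/\epsilon)$. Every other move increases $|z_j^k|$ by exactly $|d_j^k|$. Since $|z_j^k|\le1$, the total length of those moves satisfies the same bound. Hence $\sum_{k<K'}\|d^k\|\lesssim\log(2/\epsilon)$. The result follows because $K$ was arbitrary. ∎

## 5. Worst-case problems

We assume (A3) throughout. The first lemma turns a suitable coordinatewise descent sequence into a run of Algorithm 1. It duplicates coordinates so that the two endpoints control the speeds of the two copies.

**Lemma 5.1.** *Let $y^0,\dots,y^K\in\mathbb R^\nu$, $v^k=y^{k+1}-y^k$ and $J\subseteq\{1,\dots,\nu\}$. Suppose that numbers $U^k$ and vectors $u^k$ satisfy $\|y^k\|,\|u^k\|\le M$ and, for all $k,l<K$,*
$$
u_j^kv_j^k\le-2(v_j^k)^2\quad(j\in J),\qquad v_j^k=-u_j^k\quad(j\notin J), \tag{5.1}
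$$
$$
U^l-U^k-\langle u^k,y^l-y^k\rangle\ge3\big(\|u^l-u^k\|^2+\|v^l-v^k\|^2\big). \tag{5.2}
$$
*Then, for every $n\ge\nu+|J|$, there is a single and smooth problem on $\mathbb R^n$ satisfying (A1) and (A2) for which $\|d^k\|\ge c\|v^k\|$ for all $k<K$. The constant $c>0$ depends only on $M$.*

*Proof.* By appending zero coordinates, we may assume $n=\nu+|J|$. Put
$$
x^k=(y^k,y_J^k),\qquad \xi^k=(u^k+v_J^k,\,-v_J^k),
$$
where $v_J^k$ is extended by zeros in the first component. Then $\langle\xi^k,x^l-x^k\rangle=\langle u^k,y^l-y^k\rangle$, and (5.2) implies
$$
U^l\ge U^k+\langle\xi^k,x^l-x^k\rangle+\|\xi^l-\xi^k\|^2.
$$
This is the interpolation condition of [12]. Explicitly, let
$$
P(z)=\max_{k<K}\{U^k+\langle\xi^k,z-x^k\rangle+\|\xi^k\|^2\},\qquad A(x)=\min_z\{P(z)+\tfrac14\|x-z\|^2\}.
$$
The condition says that the $k$th affine function is maximal at $x^k-2\xi^k$. Hence $\nabla A(x^k)=\xi^k$. As a Moreau envelope, $A$ is convex with $\frac12$-Lipschitz gradient. It is $2M$-Lipschitz because (5.1) gives $\|\xi^k\|\le2M$.

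Let $\Sigma$ exchange the two copies of each coordinate in $J$, and put $Q(x)=\frac14(\|x\|-2M)_+^2$. Define
$$
\underline f=A+\tfrac12Q,\qquad \overline f=A\circ\Sigma+Q+C_0.
$$
Both functions are convex with $1$-Lipschitz gradients. Since $Q$ grows quadratically, $\underline f\le\overline f$ everywhere for large $C_0$. For the same reason, the level set and the gradients on it are bounded in terms of $M$.

At $x^k$, the endpoint gradients are $\xi^k$ and $\Sigma\xi^k$. For either copy of $j\in J$, the two partial derivatives are $u_j^k+v_j^k$ and $-v_j^k$. By (5.1), the point between them nearest to $0$ is $-v_j^k$. For $j\notin J$, both equal $-v_j^k$.

Lemmas 3.1 and 3.3 now show that Algorithm 1 generates $x^k$, with $d^k=(v^k,v_J^k)$. Rescaling as in Section 2 gives (A2). ∎

For example, take $y^k=k\epsilon$, $u^k=-\epsilon$, $U^k=-\epsilon y^k$, $J=\emptyset$ and $K=\lfloor1/\epsilon\rfloor$. This gives the lower exponent $1$ in every dimension.

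In the next two theorems we construct runs with $\|d^k\|\gtrsim\epsilon$. Rescaling the parameter $\epsilon$ by a constant then gives the stated bounds on $T(\epsilon)$.

**Theorem 5.1.** *For $n\ge3$ and all sufficiently small $\epsilon$, there is a single and smooth problem satisfying (A1) and (A2) with $T(\epsilon)\gtrsim\epsilon^{-3/2}$.*

*Proof.* Put $\kappa=1/100$, $\omega=1/(10\sqrt\epsilon)$ and $\phi(z)=3\sin\omega z$. For $y=(z,w)$, define
$$
\xi(y)=\phi(z)-w,\qquad U(y)=\tfrac12z^2-5z+\tfrac\epsilon2\xi(y)^2.
$$
Starting from $y^0=0$, take the steps
$$
v^k=\kappa\epsilon\,(1-|\xi^k|,\ \xi^k),\qquad \xi^k=\xi(y^k).
$$
If $|\xi^k|\le1$, then
$$
|\xi^{k+1}|\le(1-\kappa\epsilon)|\xi^k|+3\omega\kappa\epsilon(1-|\xi^k|)\le1.
$$
Thus $|\xi^k|\le1$, $|w^k|\le4$ and $\|v^k\|\ge\kappa\epsilon/\sqrt2$ for all $k$, and $z^k$ is nondecreasing.

Let $K=\lfloor\omega/2\pi\rfloor\lfloor1/\epsilon\rfloor$. We claim that $z^K\le1$. One step changes $\phi(z)$ by less than $1$. Hence $w\ge1$ just after $z$ passes a maximum of $\phi$, and $w\le-1$ just after it passes a minimum. If $z^K>1$, the variation of $w$ would be at least $2\lfloor\omega/2\pi\rfloor$. But that variation is at most $K\kappa\epsilon$, a contradiction.

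We apply Lemma 5.1 with $U^k=\kappa U(y^k)$, $u^k=\kappa\nabla U(y^k)$ and $J=\{1\}$. These points and gradients are bounded by an absolute constant. Along the sequence, $\partial_zU\le-3$ and $\partial_wU=-\epsilon\xi$, so (5.1) holds.

For $e=(e_1,e_2)$, write $|e|_\epsilon^2=e_1^2+\epsilon e_2^2$. We have
$$
e^\top\nabla^2U\,e=e_1^2+\epsilon(e_2-\phi'e_1)^2+\epsilon\xi\phi''e_1^2.
$$
On the strip $|w|\le4$, the bounds $\epsilon\phi'^2\le0.09$ and $|\epsilon\xi\phi''|\le0.21$ place this expression between $\frac12|e|_\epsilon^2$ and $2|e|_\epsilon^2$.

Take $e=y^l-y^k$. The left side of (5.2) is then at least $\kappa|e|_\epsilon^2/4$, while
$$
\|u^l-u^k\|^2\le4\kappa^2|e|_\epsilon^2,\qquad \|v^l-v^k\|^2\le2\kappa^2\epsilon^2|\xi^l-\xi^k|^2\le4\kappa^2|e|_\epsilon^2.
$$
Since $24\kappa\le1/4$, (5.2) holds. Finally, $K\gtrsim\epsilon^{-3/2}$. ∎

For higher dimensions we construct long axis-parallel descent paths recursively. Put $h=\sqrt\epsilon$. A *lattice path* has vertices in $h\mathbb Z^\nu$ and edges of length $h$. The *direction* of an edge is the corresponding signed unit coordinate vector.

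**Proposition 5.1.** *For each integer $q\ge0$, there are $C\ge1$ and $c\in(0,1/2]$ with the following property. Let $\epsilon$ be sufficiently small, $\delta=\epsilon^{2^{-q}}$ and $\nu=q+2$. There are a convex $U\in C^2(\mathbb R^\nu)$ and a lattice path starting at $0$ such that:*

1. *$U(0)=0$, and $\|\nabla U\|\le C\delta$ and $\|\nabla^2U\|\le C$ everywhere.*
2. *The path lies in $[0,C]^\nu$, has length at least $c\delta/\epsilon$, and ends at a point with a zero coordinate.*
3. *$\langle\nabla U(y),e\rangle\le-\epsilon$ whenever $y$ is within maximum-norm distance $ch$ of an edge with direction $e$.*
4. *$\partial_jU(y)\le-\epsilon$ for every $j$ whenever $\|y\|_\infty\le ch$.*

*Proof.* For $q=0$, take $U(y)=-\epsilon(y_1+y_2)$ and the straight path to $(0,h\lceil1/h\rceil)$.

Suppose the assertion holds for $q$. Order the coordinates as $(s,w)$ so that the path ends at $(0,w^*)$. Put $G=\sqrt\delta\ge h$. Choose $b\in h\mathbb Z$ with $\Lambda G\le b\le(\Lambda+1)G$, where the constant $\Lambda$ is fixed below. In the new variables $(z_1,z_2,w)$, define
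$$
P_1=-Gz_2+U(z_1-z_2,w),\qquad P_2=-G(z_1+b)-\epsilon z_2+\epsilon\sum_iw_i.
$$
Fix a convex $C^2$ function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. The new function is the smoothed maximum
$$
V=P_2+\delta\,\chi\big((P_1-P_2)/\delta\big).
$$
This expression is convex and nondecreasing in $(P_1,P_2)$, so $V$ is convex. Moreover,
$$
\nabla V=\chi'\nabla P_1+(1-\chi')\nabla P_2,\qquad
\nabla^2V=\chi'\nabla^2P_1+\frac{\chi''}{\delta}\nabla(P_1-P_2)\nabla(P_1-P_2)^\top.
$$
Both $\nabla P_i$ are $O(G)$, which gives the derivative bounds in property 1 with $G$ in place of $\delta$.

The new path consists of $\lfloor1/b\rfloor$ laps. A lap starts at $(t,t,0)$, where $t=0,2b,4b,\dots$, and has four stages:

- **(a)** Keep $z_2=t$ and let $(z_1-t,w)$ follow the old path, reaching $(t,t,w^*)$.
- **(b)** Increase $z_2$ to $t+2b$.
- **(c)** Decrease the coordinates of $w$ to $0$, one at a time.
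- **(d)** Increase $z_1$ to $t+2b$.

The path lies in $[0,C+2]^{\nu+1}$ and ends with $w=0$. Its length is at least $\lfloor1/b\rfloor c\delta/\epsilon\gtrsim G/\epsilon$. Since $w$ has at least one coordinate, property 2 follows.

We check the other properties on neighbourhoods of radius $ch/2$. There,
$$
|P_1-P_2-G(z_1-z_2+b)|\le C'\delta,
$$
with $C'$ independent of $\Lambda$. Choose $\Lambda=C'+2$.

Near stage (a), $z_1-z_2\ge-G$, so $P_1-P_2\ge\delta$ and $\nabla V=\nabla P_1$. The point $(z_1-z_2,w)$ lies within $ch$ of the corresponding old edge. Thus property 3 is inherited.

Near stage (b), $\partial_{z_2}P_1\le-G+C\delta\le-\epsilon$ for small $\epsilon$, and $\partial_{z_2}P_2=-\epsilon$. Hence $\partial_{z_2}V\le-\epsilon$.

Near stage (c), $z_1-z_2\le-2b+G$, so $P_1-P_2\le-\delta$. Hence $\partial_{w_i}V=\epsilon$, as required.

Near stage (d), $\partial_{z_1}P_2=-G\le-\epsilon$. Also $z_1-z_2\le ch$ and $\|w\|_\infty\le ch$. Convexity and the old property 4 give
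$$
\partial_{z_1}P_1\le\partial_sU(ch,w)\le-\epsilon.
$$
This completes property 3.

Finally, $V=P_1$ near the origin. Hence $V(0)=0$, and property 4 follows from its old version and the bound on $\partial_{z_2}P_1$. Adjusting $c$ and $C$ completes the induction. ∎

**Theorem 5.2.** *Let $q\ge0$ be an integer and $n\ge2q+4$. For all sufficiently small $\epsilon$, there is a single and smooth problem satisfying (A1) and (A2) with*
$$
T(\epsilon)\gtrsim\epsilon^{-(2-2^{-q})}.
$$

*Proof.* Take $U$ from Proposition 5.1, and parametrize its path by arclength as $\pi:[0,\ell]\to\mathbb R^\nu$. Since $U$ decreases strictly along it, the path has no self-intersections. Nonconsecutive edges are therefore at distance at least $h$, and each coordinate is monotone on any two consecutive edges. It follows that
$$
\|\pi(t)-\pi(t')\|_1\ge\min\{|t-t'|,h\}.
$$

*Rounding the corners.* Put $\omega=ch/2\le h/4$ and $\Gamma(t)=\omega^{-1}\int_t^{t+\omega}\pi(s)\,ds$. Then
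$$
\|\Gamma(t)-\Gamma(t')\|_1\ge\min\{|t-t'|,h/2\}. \tag{5.3}
$$
Indeed, if $|t-t'|\le3h/4$, both averaging windows lie within two consecutive edges, and the left side equals $|t-t'|$. Otherwise (5.3) follows from the bound for $\pi$ and $\|\Gamma-\pi\|_1\le h/8$.

Since $\Gamma'(t)=(\pi(t+\omega)-\pi(t))/\omega$, we also have
$$
\|\Gamma'(t)-\Gamma'(t')\|_1\le\frac2\omega\min\{|t-t'|,\omega\}. \tag{5.4}
$$

*The discrete sequence.* For a small constant $\kappa>0$, set
$$
\eta=\kappa\epsilon/4,\qquad y^k=\Gamma(k\eta),\qquad K=\lfloor(\ell-\omega)/\eta\rfloor,\qquad W(y)=\kappa\Big(U(y)+\frac{\epsilon}{4C}\|y\|^2\Big).
$$
We apply Lemma 5.1 with $U^k=W(y^k)$, $u^k=\nabla W(y^k)$ and $J=\{1,\dots,\nu\}$. The points and gradients are bounded independently of $\epsilon$.

For small $\epsilon$ we have $\eta\le\omega$. Then $v^k/\eta$ is a convex combination of the directions of at most two consecutive edges, each within $ch$ of $y^k$. Hence
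$$
\eta/\sqrt2\le\|v^k\|\le\eta.
$$
If $v_j^k\ne0$, property 3 and $|y^k_j|\le C$ give
$$
u_j^k\operatorname{sign}v_j^k\le-\kappa\epsilon/2=-2\eta.
$$
This proves (5.1).

Let $B$ denote the left side of (5.2). Strong convexity of $W$ and (2.1) give
$$
B\ge\frac{\kappa\epsilon}{4C}\|y^l-y^k\|^2,\qquad B\ge\frac{\|u^l-u^k\|^2}{2\kappa(C+1)}.
$$
By (5.3) and (5.4), $\|v^l-v^k\|_1\le(2\eta/\omega)\|y^l-y^k\|_1$. Therefore
$$
\|v^l-v^k\|^2\le\frac{\nu\kappa^2\epsilon}{c^2}\|y^l-y^k\|^2\le\frac{4C\nu\kappa}{c^2}B.
$$
Thus (5.2) holds when $\kappa$ is small enough in terms of $q$. Finally, $K\gtrsim\ell/\epsilon\gtrsim\epsilon^{2^{-q}-2}$, and $\nu+|J|=2q+4$. ∎

**Remark 5.1.** The restriction on the Lipschitz constant in Theorem 4.1 cannot be dropped. Let $\eta=2\epsilon^2\le1$ and $Q(x)=\frac14(\|(x_1,x_2)\|-2)_+^2$. For large $C_0$, put
$$
\underline f=x_3^2+x_1+\eta x_2+\tfrac12Q,\qquad \overline f=x_3^2+\eta x_1+x_2+Q+C_0.
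$$
These endpoints are convex with $2$-Lipschitz gradients. Starting from $(0,0,\epsilon)$, the level set is bounded uniformly in $\epsilon$.

For $k<\lfloor1/\eta\rfloor$, the direction is $d^k=(-\eta,-\eta,-2x_3^k)$ with $x_3^k=(-1)^k\epsilon$. A unit step decreases both endpoints by $\eta+\eta^2=-\frac12\overline h(x^k;d^k)$, so it is accepted. Hence $T(\epsilon)\gtrsim\epsilon^{-2}$ already in $\mathbb R^3$.

## 6. Conclusion

Under (A1)–(A3), with $n$ and $m$ fixed, the worst-case number of iterations of Algorithm 1 has the following exponents in $1/\epsilon$. Logarithmic factors are omitted. The lower bounds extend to every $m$ by repeating the objective.

| Problems | Lower bound | Upper bound |
|---|---|---|
| $n\le2$ | $1$ | $1$ |
| $n=3$, single and smooth | $3/2$ | $3/2$ |
| $n\ge4$, single and smooth | $\max\{3/2,\ 2-2^{2-\lfloor n/2\rfloor}\}$ | $2-2^{2-n}$ |
| $n\ge3$, general | $\max\{3/2,\ 2-2^{2-\lfloor n/2\rfloor}\}$ | $2-2^{1-n}$ |

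Under these assumptions, convexity improves the exponent of [1] in every fixed dimension, but the gain decays exponentially with $n$. The exact exponents in the last two rows remain open.

## References

1. A. Jayswal, Sunidhi. Proximal gradient method for multiobjective interval valued optimization problem with application in portfolio selection. arXiv:2611.13688.
2. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).
3. H. Tanabe, E. H. Fukuda, N. Yamashita. Proximal gradient methods for multiobjective optimization and their applications. *Comput. Optim. Appl.* 72 (2019).
4. J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34 (2019).
5. H. Tanabe, E. H. Fukuda, N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. *Optim. Lett.* 17 (2023).
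6. T. Mondal, D. Ghosh. Steepest descent method for multiobjective optimization problems of interval-valued maps. *Numer. Algorithms* (2025).
7. T. Mondal, D. Ghosh, D. S. Kim. Newton method for multiobjective optimization problems of interval-valued maps. arXiv:2603.06000.
8. T. Mondal, D. Ghosh, J. Liu, J. Li. Nonlinear conjugate gradient method for multiobjective optimization problems of interval-valued maps. arXiv:2603.05814.
9. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
10. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
11. W. Ou. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
12. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
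13. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
14. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
15. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
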